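# Arbitrarily Flat Hard-Spheres Optima in Dimension 39 and Sublinear Convergence of the Spectral Projected Gradient Method with Inexact Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes-Ruggiero, Martínez and Santos proved global convergence of a spectral projected gradient method with inexact restoration and tested it on hard-spheres problems. We show that no linear rate, and no fixed power rate for the iterates, can be added to their theorems, even on that test family and in a single dimension. For every integer $q\ge3$, some hard-spheres problem in dimension 39 has a strict local solution with growth of order exactly $q$. From an open set of initial points, every run without restoration failure converges to it at the exact rate $k^{-1/(q-2)}$, however the safeguarded spectral steplengths are chosen. The examples come from a universality theorem: every compact real algebraic set defined over the integers occurs, up to homeomorphism, as an isolated set of locally optimal configurations modulo isometries in dimension 39.

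**Key words:** Inexact restoration, spectral projected gradients, hard-spheres problems, rate of convergence, universality.

## 1 Introduction

The method of Gomes-Ruggiero, Martínez and Santos [7] inserts spectral steplengths into the inexact restoration scheme of Martínez and Pilotta [9]. If restoration never fails, a subsequence of its tangent directions tends to zero, and the corresponding limit points are KKT points under the constant positive linear dependence (CPLD) condition. No rate is proved. The evidence for speed comes from experiments, in dimensions 3 to 6, on the hard-spheres problem

$$\text{minimize}\quad \mu(W)=\max_{i\ne j}\langle w^i,w^j\rangle\quad\text{over}\quad W=(w^1,\dots,w^p)\in(S^{n-1})^p. \tag{1}$$

Its smooth formulation has a linear objective, quadratic constraints and no data other than $n$ and $p$. It satisfies CPLD at every feasible point [7]. One could therefore hope for a rate of convergence on this family, at least when $n$ is fixed.

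We prove that, for $n=39$, problem (1) reproduces any system of integer polynomial equations, with the excess of $\mu$ controlling the residual. The equation $t^q=0$ then gives strict local solutions of every order of flatness. We determine the exact rate of the method on an open set of initial points near each of them.

For general constraints, Birgin and Martínez [3] give conditions for fast local convergence of an inexact restoration method, and Bueno and Martínez [4] prove complexity upper bounds. The exponent $1/(q-2)$ is familiar from upper bounds under the Łojasiewicz inequality [2]. Slow examples are easy to build when the functions may be chosen freely. In (1) they cannot be chosen.

The closest geometric work concerns jamming. Cohn, Jiao, Kumar and Torquato [5] asked whether a jammed spherical code that spans its space must be infinitesimally jammed. The preprint [12] constructs spanning jammed codes with nontrivial infinitesimal motions and largest inner product $1/4$, and separates second-order rigidity from prestress stability. Thus degeneracy of local solutions is already known. To our knowledge, arbitrary orders of degeneracy and universality in one fixed dimension are new. They require the spheres to shrink, since a fixed angle allows only boundedly many points in a given dimension.

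We use two classical tools: the stress argument of Roth and Whiteley [11], and von Staudt's geometric arithmetic, which underlies Mnëv's theorem [10]. Universality is known for linkages [8], including noncrossing ones [1]. The additional difficulty in (1) is that equal spheres can only push one another, so both the rigid parts and the joints must be built from contacts.

Section 2 states the algorithm and the results. Section 3 contains the construction, Section 4 derives the rate, and Section 5 discusses the scope of the results.

**Notation.** The norm $\|\cdot\|$ is Euclidean. We write $A\asymp B$ if $A/B$ lies between two positive constants. The letter $c$ denotes positive constants that may change. For a binary word $\sigma$, $|\sigma|$ is its weight, and $\sigma+1_j$ is obtained by changing its $j$-th entry. Distances between words are Hamming distances.

## 2 Algorithm and main results

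Following [7], we use the variables $x=(W,\alpha)$ and write (1) as

$$\text{minimize }\alpha\quad\text{subject to}\quad\langle w^i,w^j\rangle-\alpha\le0\ \ (i<j),\qquad \pm(\|w^i\|^2-1)\le0. \tag{2}$$

Rotations are removed by fixing the first $n-i$ coordinates of $w^i$ at zero, for $i<n$. The remaining variables range over the box $\Omega$ with sides $[-2,2]$.

Write the objective as $f$ and the constraints as $C(x)\le0$. Let $h(x)$ be a monotone norm of the positive part $C^+(x)$. The tangent set is

$$\pi(y)=\{z\in\Omega: C_j(y)+C_j'(y)(z-y)\le C_j^+(y)\text{ for all $j$ with }C_j(y)\ge-\xi\}.$$

Since $f$ is linear, the Armijo test of [7] accepts the unit step, and the method takes the following form.

**Algorithm 2.1.** Fix $r\in[0,1)$, $\beta,\xi>0$, $0<\eta_{min}<\eta_{max}$, $\theta_{-1}\in(0,1)$ and a summable sequence $\omega_k\ge0$.

**Step 1.** Choose $y^k\in\Omega$ with $h(y^k)\le rh(x^k)$ and $\|y^k-x^k\|\le\beta h(x^k)$. If this cannot be done, declare failure.

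**Step 2.** Choose $\eta_k\in[\eta_{min},\eta_{max}]$. Let $y^k+d^k$ be the projection of $y^k-\eta_k\nabla f$ on $\pi(y^k)$. Stop if $h(y^k)<\varepsilon_{feas}$ and $\|d^k\|<\varepsilon_{opt}$.

**Step 3.** Set $\theta=\min\{1,\min_{i<k}\theta_i+\omega_k\}$. For $\tau=1,\frac12,\frac14,\dots$, put $z=y^k+\tau d^k$ and

$$\mathbf{Pred}=\theta[f(x^k)-f(z)]+(1-\theta)[h(x^k)-h(y^k)],$$
$$\mathbf{Ared}=\theta[f(x^k)-f(z)]+(1-\theta)[h(x^k)-h(z)].$$

At each trial, decrease $\theta$ as little as necessary to have $\mathbf{Pred}\ge\frac12[h(x^k)-h(y^k)]$. At the first trial with $\mathbf{Ared}\ge0.1\,\mathbf{Pred}$, set $x^{k+1}=z$, $\theta_k=\theta$ and $\tau_k=\tau$.

We allow arbitrary choices in Steps 1 and 2. This covers every spectral formula. It also covers the repeated tangent steps of [7, Section 2.3], whose output must satisfy Step 1.

Let $g$ be a polynomial map with integer coefficients, each component being written as a difference of two polynomials with nonnegative coefficients. Its *size* $\ell$ counts the variables, the components, and the additions and multiplications used to compute these polynomials from $0$, $1$ and the variables.

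**Theorem 2.1.** *Let $g$ have size $\ell$ and nonempty real zero set $V$. There are $p=O(\ell^3)$, $\alpha^*\in(0,1)$ and an analytic map $t\mapsto W(t)\in(S^{38})^p$, defined near $V$, with the following properties.*

*(a) Each $t_i$ is a quotient, with nonzero denominator, of two fixed linear combinations of the inner products of $W(t)$.*

*(b) Near each $t^*\in V$, we have $\mu(W(t))\le\alpha^*+c\|g(t)\|$.*

*(c) Let $t^*\in V$. For every configuration $W$ near $W(t^*)$ there are a rotation $Q$ and a point $t$, which tend to $I$ and $t^*$ as $W\to W(t^*)$, such that*

$$\|W-QW(t)\|+\|g(t)\|\le c\,(\mu(W)-\alpha^*).$$

*The constants $c$ depend on $g$ and $t^*$.*

**Corollary 2.2.** *(i) If $V$ is compact, it is homeomorphic to an open and closed subset of $\{\mu\le\alpha^*\}/O(39)$ consisting of local minimizers.*

*(ii) For each integer $q\ge2$ there is a configuration $W^*$ of $O(\log^3q)$ points of $S^{38}$ such that, near $W^*$,*

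$$\mu(W)-\mu(W^*)\ge c\,\operatorname{dist}(W,O(39)W^*)^q,$$

*and no smaller exponent has this property.*

*Proof.* By (b) and (c), each $W(t^*)$ is a local minimizer of value $\alpha^*$. The continuous map from $V$ to the quotient is injective by (a) and open by (c), and its image is compact. This proves (i).

For (ii), compute $g(t)=t^q$ by repeated squaring and take $W^*=W(0)$. The inequality follows from (c). By (a), $W(t)$ is at distance at least $c|t|$ from the orbit of $W^*$, so (b) excludes smaller exponents. $\square$

**Theorem 2.3.** *For each integer $q\ge3$ there is $p=O(\log^3q)$ such that (2), with $n=39$, has a strict local minimizer $x^*$ with the following property. For any parameters of Algorithm 2.1, there is an open set $\mathcal U$ containing feasible points arbitrarily close to $x^*$ such that every run from $x^0\in\mathcal U$ satisfies, until it stops,*

$$\|x^k-x^*\|\asymp\big(\|x^0-x^*\|^{2-q}+k\big)^{-1/(q-2)},\qquad\|d^k\|\asymp\|x^k-x^*\|^{q-1}.$$

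*The constants do not depend on $x^0$ or on the choices of $y^k$ and $\eta_k$.*

*In particular, fix $x^0\in\mathcal U$, let $\varepsilon_{feas}\ge\varepsilon_{opt}=\varepsilon\to0$, and suppose restoration does not fail. Then the method stops after $\Theta(\varepsilon^{-(q-2)/(q-1)})$ iterations, at distance $\Theta(\varepsilon^{1/(q-1)})$ from $x^*$.*

For large $\beta$, restoration is always possible near $x^*$: normalize the points and raise $\alpha$ if necessary.

## 3 Construction of the configurations

We work on a large sphere, with minimal distance $\sqrt2$, and normalize at the end. Pairs at distance $\sqrt2$ are *contacts*. A *motion* is a field $V_x$ such that $\langle V_x,x\rangle=0$ at every point and $\langle V_x-V_y,x-y\rangle\ge0$ at every contact. A set is *infinitesimally jammed* if every motion is the restriction of a skew-symmetric map.

We first build thin jammed rings, each carrying an orthonormal frame of $\mathbb R^3$. Where two rings cross, they share points, and this can force them to share a frame vector. A network of such rings then performs arithmetic.

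### 3.1 A thin jammed set

Let $N\ge12$ be divisible by 4. Put $\delta=2\pi/N$ and $R=1/(\sqrt2\sin\delta)$. Define $\gamma>0$ by $4\gamma^2=1-1/(2\cos^2(\delta/2))$. Given orthonormal vectors $o,o',\zeta$, consider the zigzag

$$v_k=R(\cos k\delta\;o+\sin k\delta\;o')+(-1)^k\gamma\zeta,\qquad k\in\mathbb Z_N .$$

We have $\|v_{k+1}-v_k\|=1$ and $\|v_{k+2}-v_k\|=\sqrt2$. These are the least distances between distinct vertices of opposite and of equal parity, respectively. Any three consecutive vertices are linearly independent.

Complete $o,o',\zeta$ to an orthogonal basis of $\mathbb R^{39}$ with 36 *axes* $a_{j0},a_{j1}$ ($1\le j\le18$), each of squared length $1/2$. A word $\sigma\in\{0,1\}^{18}$ selects the axes $A_\sigma=\{a_{j\sigma_j}:1\le j\le18\}$. A *state* is a pair $(k,\sigma)$ with $k+|\sigma|$ odd; we call $k$ its *layer*. The points of this state are

$$x=v_k+\sum_{a\in A_\sigma}s_aa,\qquad s_a=\pm1. \tag{3}$$

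All such points have squared norm $R^2+\gamma^2+9$, and their mutual distances are at least $\sqrt2$. The contacts are of four kinds:

- *flips*, which change one sign;
- *strands*, which change $k$ by $\pm2$;
- *single switches*, which change $k$ by $\pm1$ and one entry of $\sigma$;
- *double switches*, which change two entries of $\sigma$.

In a switch, each new axis may have either sign. A *cell* consists of the points whose word is within distance 3 of a given centre of even weight.

**Lemma 3.1.** *Every cell is infinitesimally jammed.*

*Proof.* After relabelling the axes, the centre is $0$. Let $V$ be a motion.

*All contacts are preserved.* Write (3) as $x=x_o+x_\zeta+\sum_jx_j$, where $x_o$ lies in the plane of $o,o'$, the vector $x_\zeta$ is parallel to $\zeta$, and $x_j=\pm a_{j\sigma_j}$. The sum of $x-y$ over neighbours $y$ equals:

- $4(1-\cos\delta)x_o+8x_\zeta+4x_j$ for the four single switches in entry $j$;
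- $4(x_i+x_j)$ for the four double switches in entries $i,j$;
- $2(1-\cos2\delta)x_o$ for the two strands;
- $2x_j$ for the flip in entry $j$.

Give weight 1 to the single switches of the cell and weight $1/18$ to its double switches. Let $m_\sigma\ge1$ count the $j$ with $|\sigma+1_j|\le3$. In the resulting weighted sum at $x$, the coefficient of $x_\zeta$ is $8m_\sigma$. The coefficients of $x_o$ and of each $x_j$ are strictly smaller, and they do not depend on $k$ or on the signs.

Strands and flips preserve $\sigma$. We can therefore give them positive weights that make the total sum equal to $8m_\sigma x$. The weighted sum of $\langle V_x-V_y,x-y\rangle$ over all contacts is then $\sum_x8m_\sigma\langle V_x,x\rangle=0$. Hence every term vanishes.

*Separation of the equations.* Regard $s$ as a sign vector indexed by all 36 axes, and put $s^\chi=\prod_{a\in\chi}s_a$. At each state, expand in these monomials. For a fixed set $\chi$, let $b_a$ be the coefficient of $s^\chi$ in $s_a\langle V_x,a\rangle$. Let $P$ be its coefficient in the projection of $V_x$ on $\operatorname{span}(o,o',\zeta)$.

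Since flips are preserved, $\langle V_x,a\rangle$ does not depend on $s_a$. Thus $b_a$ can be nonzero only if $a\in\chi$ and $\chi\setminus\{a\}\subset A_\sigma$. Likewise, $P$ can be nonzero only if $\chi\subset A_\sigma$. In these cases we say that the unknown is *present*.

Tangency, and a switch or strand from $(k,\sigma)$ to $(k',\sigma')$, give

$$\langle P,v_k\rangle+\sum_{a\in A_\sigma}b_a=0, \tag{4}$$

$$\langle P-P',v_k-v_{k'}\rangle+\sum_{a\in A_\sigma\setminus A_{\sigma'}}(b_a-b_a')-\sum_{a\in A_{\sigma'}\setminus A_\sigma}(b_a-b'_a)=0. \tag{5}$$

We show that the solution space has dimension at most $3,3,1,0$ when $|\chi|=0$, $|\chi|=1$, $|\chi|=2$, $|\chi|\ge3$, respectively. The total is $3+108+630=\binom{39}2$. Since the cell spans $\mathbb R^{39}$, rotations account for all of it.

*Case A: $\chi$ contains both $a_{j0}$ and $a_{j1}$.* At each state the only possible unknown, $b$, belongs to the unselected axis of entry $j$. Equation (5) gives $b'=-b$ along every switch involving $j$.

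These switches connect all states. Indeed, changing entry $j$ while erasing another nonzero entry never increases the weight, and the states with $\sigma\in\{0,1_j\}$ form a cycle of single switches. So the dimension is at most 1. If $\chi$ contains a third axis, some state does not select it, and $b$ vanishes everywhere.

*Case B: $\chi$ contains one axis from each entry of a set $I$.* Denote the corresponding unknowns by $b_i$, $i\in I$. Let $\sigma^*$ select $\chi$ on $I$ and vanish outside $I$.

Suppose $b_i$ is present and $\sigma_l=1$ for some $l\notin I$. The double switch in $i,l$ stays in the cell and preserves $b_i$, by (5). Hence $b_i$ has a single value $b_i(k)$ wherever it is present in layer $k$, namely its value at $\sigma^*$ or $\sigma^*+1_i$.

Similarly, erase entries outside $I$ by single switches between layers $k$ and $k+1$. This shows that

$$\langle P,v_{k+1}-v_k\rangle\text{ is constant where $P$ is present in layers $k$ and $k+1$,} \tag{6}$$

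with the value it has at $\sigma^*$. Finally, where $P$ is present, a single switch in an entry $i\in I$ gives

$$\langle P,v_k-v_{k\pm1}\rangle+b_i(k)-b_i(k\pm1)=0. \tag{7}$$

Suppose first that $|I|\ge2$. Depending on the parity of the layer, use the double switch from $\sigma^*$ to $\sigma^*+1_i+1_j$, or the one from $\sigma^*+1_i$ to $\sigma^*+1_j$. Whenever both words belong to the cell, (5) becomes

$$b_i(k)+b_j(k)=0. \tag{8}$$

Let $|I|\ge3$. In a layer containing $\sigma^*$, (8) holds for all pairs if $|\sigma^*|\le1$. If $|\sigma^*|\in\{2,3\}$, it holds for all pairs meeting the support of $\sigma^*$. Either graph is connected and contains a triangle, so every $b_i(k)$ vanishes. In layers of the other parity, the present unknowns are those with $|\sigma^*+1_i|\le3$. There are none or at least three, and (8) holds for all their pairs, so they vanish too. Now (4), (6) and (7) make $P$ orthogonal to $v_{k-1},v_k,v_{k+1}$. Thus $P=0$.

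If $I=\{i,j\}$, then (8) holds in every layer. Adding (7) for $i$ and $j$ at $\sigma^*$, and using (4) and (6), again gives $P=0$. By (7), $b_i(k)=-b_j(k)$ is constant. The dimension is at most 1.

If $|I|\le1$, then $P$ is present in every layer, and (4) and (6) show that it has a single value $P_k$ there. For $I=\emptyset$, the field $P_k$ preserves to first order the inner products of each basis $v_k,v_{k+1},v_{k+2}$. It is therefore given on that basis by a skew map. Consecutive maps agree on two independent vectors of a three-dimensional space, so they coincide. The dimension is at most 3.

For $I=\{i\}$, equations (4) and (7) give $\langle P_k,v_m\rangle=-b_i(m)$ for $|m-k|\le1$. Hence $P_{k+1}-P_k=\lambda_k\,v_k\times v_{k+1}$ for some $\lambda_k$. The strand equation reads

$$(\lambda_k-\lambda_{k+1})\det(v_k,v_{k+1},v_{k+2})=0,$$

so $\lambda_k$ is constant. Since $\sum_kv_k\times v_{k+1}$ has a nonzero $\zeta$-component, summing around the zigzag gives $\lambda_k=0$. Thus $P_k$ is constant and determines $b_i(k)$. The dimension is at most 3. $\square$

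### 3.2 Rings and crossings

Fix an orthogonal splitting $\mathbb R^{39}=\mathbb R^4\oplus\mathbb R^3\oplus U$. The space $U$ is spanned by $\zeta$ and by 31 *fixed axes*: all the $a_{j0}$, and the $a_{j1}$ with $j\ge6$. Split each word into three parts, of lengths 5, 7 and 6.

A *port* is a pair $(s,j)\in\{0,1,2\}\times\{1,\dots,5\}$. Assign to the 15 ports distinct words $T_{s,j}$ of length 7 and weight 5.

A *ring* is specified by:

- orthonormal vectors $o,o'\in\mathbb R^4$, which span its *plane*;
- an orthonormal *frame* $u_1,u_2,u_3$ of $\mathbb R^3$;
- an orthonormal basis $u_4,u_5$ of the complement of its plane in $\mathbb R^4$;
- a *shade* $S\in\{000000,111111\}$ and a set of ports.

Put $a_{j1}=u_j/\sqrt2$ for $j\le5$. The ring is the union of the cells with centres

$$(0,T,S)\quad(|T|\in\{0,2\}),\qquad\qquad(1_j,T_{s,j},S)\quad((s,j)\text{ a port of the ring}).$$

After normalization, its largest inner product is $\alpha^*=1-1/(R^2+\gamma^2+9)$.

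**Lemma 3.2.** *For every configuration $X$ near a normalized ring $X^*$, there is a rotation $Q$ near $I$ with $\|X-QX^*\|\le c(\mu(X)-\alpha^*)$.*

*Proof.* The centres are connected by steps of length 2 or 4. Two cells related by such a step share a midpoint word and all its neighbours, so their common points span $\mathbb R^{39}$. By Lemma 3.1, the ring is infinitesimally jammed.

If the estimate failed, there would be $X_m\to X^*$, at distances $\epsilon_m>0$ from the orbit of $X^*$, with $\mu(X_m)-\alpha^*<\epsilon_m/m$. Rotate $X_m$ so that $X^*$ is a nearest point of that orbit. A limit point of $(X_m-X^*)/\epsilon_m$ is then a nonzero motion orthogonal to all infinitesimal rotations, a contradiction. $\square$

Two rings *cross* if the following conditions hold:

- their shades differ;
- their planes meet in a line, whose two directions correspond to even vertices of both zigzags, called *pins*;
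- the unit tangents of their circles on this line have inner product at most $1/4$ in absolute value.

We identify a point of one ring with a point of the other when they have the same pin, word and signs.

**Lemma 3.3.** *Let two rings cross, and suppose that $\|u_j-u'_j\|\le\epsilon$ for each common port $(s,j)$. Identified points differ by $O(\epsilon)$. All other pairs are at distance at least $\sqrt2-O(\epsilon)$.*

*If $\epsilon=0$, the span of the identified points contains $U$, the common line, and $u_j$ for each common port $(s,j)$.*

*Proof.* Consider distinct vertices $v,v'$ of the two zigzags. We claim that

$$\|v-v'\|^2\ge2\ \text{ if both are even},\qquad\|v-v'\|^2\ge1\ \text{ if exactly one is even}. \tag{9}$$

If one is a pin, both lie on one zigzag and the claim is clear. Otherwise, let $\phi,\phi'$ be their angles from the common line. Then $\|v-v'\|^2\ge\frac34R^2(\sin^2\phi+\sin^2\phi')$. Each even vertex contributes at least $\frac34R^2\sin^22\delta=\frac32\cos^2\delta\ge1$, which proves (9).

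Assume $\epsilon=0$, and take points $x,x'$ of the two rings. Let $D$ be the distance between their words on the last 13 entries. Since $\|x-x'\|^2\ge D$, we may suppose $D\le1$.

Choose cells containing $x$ and $x'$. Their centres differ in at most 7 of these entries, and the shades account for 6. Distinct middle parts differ in at least two entries. So the middle parts agree, the first parts agree as well, and the first parts select the same axes in both rings.

Let $m,m'$ count the entries among the first five in which the two words differ from their centres. Then

$$D\ge6-(3-m)-(3-m')=m+m'.$$

If equality holds, both words are at distance exactly 3 from their centres, so both vertices are even. There are three possibilities.

- *$D=0$.* The words and their axes coincide, and both vertices are even. The points are identified, or differ in a sign, or satisfy $\|x-x'\|^2\ge2$ by (9).
- *$D=1$ and $m=m'=0$.* The vertices have opposite parity and all selected axes belong to both rings. Hence $\|x-x'\|^2\ge1+\|v-v'\|^2\ge2$.
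- *$D=1=m+m'$.* Both vertices are even. In one entry $j\le5$, one point uses the fixed axis $a_{j0}$ and the other uses its own axis $a_{j1}$. Hence $\|x-x'\|^2\ge\frac32+\|v-v'\pm a_{j1}\|^2$. Since $\|v-v'\|$ is zero or at least $\sqrt2$, the last term is at least $\frac12$.

For $\epsilon>0$, the equalities of axes and the orthogonality relations used above hold up to $O(\epsilon)$. So do the estimates.

Finally, take any centre common to the rings apart from its shade, and replace the shade by any word of weight 3. The resulting word gives identified points at both pins, with all signs. Their span contains the stated vectors. $\square$

### 3.3 Arithmetic with frames

A *circuit* consists of indices $\nu=0,\dots,K$, each with a *side* $s(\nu)\in\{0,1\}$. Every $\nu\ge1$ has two *inputs* $(\nu',j)$, possibly equal, where $\nu'<\nu$, $s(\nu')\ne s(\nu)$ and $j\le3$.

An *assignment* gives each index a positively oriented orthonormal frame $(u_1^\nu,u_2^\nu,u_3^\nu)$, with frame $0$ equal to $(e_1,e_2,e_3)$. Its *defect* is the largest value of $\|u_j^\nu-u_j^{\nu'}\|$ over all inputs.

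**Lemma 3.4.** *There are a circuit with $K=O(\ell)$ and an analytic assignment $F(t)$, defined near $V$, whose defect is locally $O(\|g(t)\|)$. For each $i$, some vector of $F(t)$ is parallel to $(t_i,0,1)$.*

*Conversely, let $t^*\in V$. Every assignment near $F(t^*)$ with defect $\epsilon$ equals $F(t)+O(\epsilon)$, for some $t$ near $t^*$ with $g(t)=O(\epsilon)$.*

*Proof.* We place all working frames on side 0. Each has a copy on side 1, whose inputs are its first two vectors. Later frames take their inputs from the copies. Call $j$ the *position* of $u_j^\nu$. We use three operations.

- A *fork* is a frame with a single, repeated input $u$. It supplies a free unit vector orthogonal to $u$, in either of the other positions.
- A *test* is a frame with inputs $u,v$ in different positions. It imposes $u\perp v$.
- A *product* of nonparallel vectors $u,v$ is a fork $w\perp u$ followed by the test $w\perp v$. It determines the direction $u\times v$, in any position used by neither factor.

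Locally, a product is analytic in its factors, and a defect $\epsilon$ changes it by $O(\epsilon)$. Below we write vectors up to scale.

Fork $A=(1,0,-a)$ from $e_2$ in position 1, and $B=(0,1,-b)$ from $e_1$ in position 2. In position 3 form

$$X=A\times e_2=(a,0,1),\qquad Y=e_1\times B=(0,b,1),\qquad Z=A\times B=(a,b,1).$$

The vector $e_3\times(Z\times e_3)=(a,b,0)$ can be produced in position 1 and also in position 2. Test these two copies against $A\times Y=(ab,-1,b)$ and $X\times B=(-1,ab,a)$, respectively. This imposes

$$b(a^2-1)=a(b^2-1)=0.$$

The solution $a=b=1$ is nonsingular, and we use it in $F(t)$. A nearby assignment with defect $\epsilon$ has $a,b=1+O(\epsilon)$.

From now on, treat vectors in position 3 as points of the projective plane, and put lines in position 1. Products are joins and intersections. We have the four vertices $e_3,X,Y,Z$ of the unit square. From them we obtain the coordinate axes and the horizontal, vertical and antidiagonal points at infinity.

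Represent a number $t$ by the point $(t,0)$. Each variable is a fork from the horizontal axis. The antidiagonal through $(t,0)$ gives $(0,t)$, and vertical and horizontal lines then give any point $(t',t)$. The arithmetic operations are as follows.

- The antidiagonal through $(t',t)$ meets the horizontal axis at $(t+t',0)$.
- The line joining the origin to $(t',1)$ meets the horizontal line at height $t$ in $(tt',t)$, which we project vertically.
- Testing $(t,0)$ against the vertical line through $(t',0)$ imposes $t=t'$. The tested inner product is $t-t'$ times a nonvanishing analytic factor.

No join or intersection degenerates at finite values of the numbers.

Compute the two sides of each equation and test them for equality. In these final tests, define the frame of $F(t)$ by orthogonalizing the second input against the first. This is the only source of defect, and it contributes $O(\|g(t)\|)$.

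For the converse, read $t$ from the variable forks and follow the finitely many products in order. Each agrees with its value in $F(t)$ up to $O(\epsilon)$. The final tests give $g(t)=O(\epsilon)$. $\square$

### 3.4 The network of rings

Identify $\mathbb R^4$ with $\mathbb R^2\otimes\mathbb R^2$, and write $[\vartheta,\varphi]=(\cos\vartheta,\sin\vartheta)\otimes(\cos\varphi,\sin\varphi)$. Put

$$\vartheta_\nu=\frac{s(\nu)\pi}2+\frac{\nu\pi}{16(K+1)^2},\qquad\varphi_\nu=\frac{\nu\pi}{2(K+1)},\qquad\psi_{\nu i}=\varphi_\nu+\frac{i\pi}2\quad(i=0,1).$$

To each index $\nu$ we attach one *spoke*, of shade $111111$, and two *partners*, of shade $000000$. All three rings carry frame $\nu$.

- **Spokes.** Spoke $\nu$ has the circle $[\vartheta_\nu,\cdot\,]$, the vectors $u_{4+i}=[\vartheta_\nu+\frac\pi2,\psi_{\nu i}]$, and all ports $(s(\nu),j)$. Spoke 0 also has all ports $(2,j)$.
- **Hubs.** Partner $i$ of spoke 0 has the circle $[\,\cdot\,,(i+1)\frac\pi2]$ and the ports $(2,j)$ with $j\in\{1,2,3,4+i\}$.
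- **Links.** Let $(\nu',j')$ be input $i$ of $\nu\ge1$. Partner $i$ of spoke $\nu$ has $o=[\vartheta_\nu,\psi_{\nu i}]$ and $o'=[\vartheta_{\nu'},\psi_{\nu i}+\frac\pi2]$. Its ports are $(s(\nu),j)$ with $j\in\{1,2,3,4+i\}$, together with $(s(\nu'),j')$.

The vector $u_{4+i}$ of a spoke is orthogonal to the plane of its partner $i$. We use it as the partner's $u_{4+i}$ and complete the partner's basis. The vertices of spokes and hubs are numbered from angle zero.

Let $N$ be a multiple of $64(K+1)^2$. All the angles above are then multiples of $2\delta$. Every hub crosses every spoke orthogonally. A link crosses the spokes $\nu$ and $\nu'$, because its tangent inner product with each has absolute value $|\cos(\vartheta_\nu-\vartheta_{\nu'})|\le\frac14$.

Every other pair of unit circles is at distance at least $c/K^2$, with $c$ absolute. This is clear for two spokes or two hubs. The cases involving a link are as follows.

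- Its distance from the plane of another spoke $\lambda$ is at least the smaller of $|\sin(\vartheta_\nu-\vartheta_\lambda)|$ and $|\sin(\vartheta_{\nu'}-\vartheta_\lambda)|$.
- Its distance from the plane of a hub is at least $\frac{\sqrt3}2\min\{\sin\varphi_\nu,\cos\varphi_\nu\}$.
- For two links, first round every $\vartheta$ to $0$ or $\frac\pi2$. Each plane becomes the span of $[0,\psi]$ and $[\frac\pi2,\psi+\frac\pi2]$, with distinct values of $\psi$ modulo $\pi$. These circles are at distance at least $|\sin(\psi-\psi')|\ge1/(K+1)$. Undoing the rounding costs at most $\pi/(8(K+1))$.

We can therefore take $N=O(K^2)$ so that noncrossing circles of radius $R$ are at distance at least 8. The sum of axes in (3) has length 3, so points of noncrossing rings are at distance at least 2. Rings of equal shade never cross, and so each pin lies on just two rings.

### 3.5 Proof of Theorem 2.1

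Give the rings the frames $F(t)$. Of each identified pair, keep the point from the ring of shade $000000$. Normalizing gives $W(t)$, with $p=O(KN)=O(\ell^3)$.

Each frame vector is a fixed multiple of the difference of two points related by a flip away from the pins. If $u$ is parallel to $(t_i,0,1)$, then $t_i=\langle u,e_1\rangle/\langle u,e_3\rangle$. This proves (a).

The only common ports whose vectors may differ are those representing inputs. Lemmas 3.3 and 3.4 therefore give (b).

For (c), let $W$ be near $W(t^*)$ and put $\epsilon=\mu(W)-\alpha^*$. By Lemma 3.2, $\epsilon\ge0$, and each ring $\mathcal R$ of $W(t^*)$ has been moved by a rotation $Q_{\mathcal R}$ near $I$, up to $O(\epsilon)$. Write $\approx$ for equality up to $O(\epsilon)$.

By Lemma 3.3, the rotations of crossing rings agree in this sense on $U$, on the common line, and on the vectors of common ports. The network is connected, so all the rotations agree on $U$. Those of a spoke and its partners also agree on $\mathbb R^3$.

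*The planes move together.* Let $Q$ be the linear map equal to the rotation of each hub on that hub's plane, and equal to the rotation of the first hub on $U\oplus\mathbb R^3$. The plane of a spoke is spanned by its common lines with the hubs. The plane of a link is spanned by its common lines with two spokes. Hence $Q\approx Q_{\mathcal R}$ on the plane of every ring.

The symmetric form $B(u,v)=\langle Qu,Qv\rangle-\langle u,v\rangle$ is thus $O(\epsilon)$ on each of these planes. All its blocks are $O(\epsilon)$, except possibly the $2\times2$ block pairing the two hub planes. Three distinct spokes show that the symmetric part of that block is $O(\epsilon)$. Consequently, for some $\lambda$,

$$B([\vartheta,\varphi],[\vartheta',\varphi'])\approx\lambda\sin(\vartheta'-\vartheta)\sin(\varphi'-\varphi).$$

Evaluating on the vectors $o,o'$ of one link gives $\lambda\approx0$. So $Q$ is within $O(\epsilon)$ of a rotation. After undoing that rotation, $Q_{\mathcal R}\approx I$ on $U$ and on the plane of $\mathcal R$, and frame 0 is fixed up to $O(\epsilon)$.

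*Only the frames can turn.* The planes of a spoke and its two partners span $\mathbb R^4$. The image of their common frame is orthogonal to these planes and to $U$, up to $O(\epsilon)$. It therefore lies within $O(\epsilon)$ of an orthonormal frame of $\mathbb R^3$. In particular, the three rotations preserve $\mathbb R^3$ and $\mathbb R^4$ up to $O(\epsilon)$.

The planes of the spoke and of partner $i$ span the complement of $u_{4+i}$ in $\mathbb R^4$. Hence this shared vector is fixed up to $O(\epsilon)$. The same then holds for the remaining normal vector of each partner.

Thus $W$ is, up to $O(\epsilon)$, the network of an assignment near $F(t^*)$. The input ports show that its defect is $O(\epsilon)$. Lemma 3.4 now gives (c). $\square$

## 4 Rate of convergence

### 4.1 Local form of the problem

Take $g(t)=t^q$, and number the points so that the first 38 points of $W(0)$ are linearly independent. Near $W(0)$, Gram–Schmidt gives an analytic choice of rotation that puts each configuration in the form required in (2). Apply it to $W(t)$, and put $x(t)=(W(t),\alpha^*)$ and $x^*=x(0)$.

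Shift the objective so that $f(x)=\alpha-\alpha^*$, and write $\rho(x)=\|x-x^*\|$. Parts (a) and (b) of Theorem 2.1 give

$$x'(0)\ne0,\qquad f(x(t))=0,\qquad C_j(x(t))\le c|t|^q. \tag{10}$$

For $x$ near $x^*$, normalizing its points moves them by $O(h(x))$. The resulting configuration has $0\le\mu-\alpha^*\le f(x)+O(h(x))$. So, for a large constant $\kappa$, the function $E=f+\kappa h$ satisfies $E\ge|f|+h$ near $x^*$. Part (c) provides a $t$ such that

$$\|x-x(t)\|+|t|^q\le cE(x),\qquad\text{and hence}\qquad\rho(x)^q\le cE(x). \tag{11}$$

In particular, $x^*$ is a strict local minimizer.

We use two general facts about the method. The bounded deterioration estimate [7, Theorem 3.1], [9] states that

$$h(z)\le h(y)+c_1\|z-y\|^2\qquad(y\in\Omega,\ z\in\pi(y)). \tag{12}$$

The projection in Step 2 satisfies

$$\langle d,y+d-b\rangle\le\eta\,[f(b)-f(y+d)]\qquad(b\in\pi(y)). \tag{13}$$

Taking $b=y$ gives $f(y)-f(y+d)\ge\|d\|^2/\eta_{max}$ and $\|d\|\le\eta_{max}$.

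The next lemma follows a standard argument for inexact restoration; compare [6].

**Lemma 4.1.** *There are positive constants such that $\theta_k\ge\theta_{min}$, $\tau_k\ge\tau_{min}$, and $\mathbf{Ared}\ge c\|d^k\|^2$ at every accepted step. Moreover, $\sum_k(\theta_k-\theta_{k+1})^+\le2+\sum_k\omega_k$.*

*Proof.* Put $\Delta=h(x^k)-h(y^k)$ and $\bar\beta=\beta/(1-r)$. Since $f(y^k)-f(x^k)\le\bar\beta\Delta$,

$$\mathbf{Pred}\ge\theta\tau\|d^k\|^2/\eta_{max}+(1-\theta-\theta\bar\beta)\Delta .$$

So $\theta$ never falls below $\theta_{min}=\min\{\theta_{-1},1/(2+2\bar\beta)\}$. Using also $\Delta\le2\,\mathbf{Pred}$, we obtain

$$(1+2\bar\beta)\,\mathbf{Pred}\ge\theta_{min}\tau\|d^k\|^2/\eta_{max}.$$

By (12), $\mathbf{Ared}\ge\mathbf{Pred}-c_1\tau^2\|d^k\|^2$. Every $\tau$ below a fixed threshold is therefore accepted, which gives the bounds on $\tau_k$ and $\mathbf{Ared}$.

Finally, with $m_k=\min_{i\le k}\theta_i$, we have $(\theta_k-\theta_{k+1})^+\le m_{k-1}-m_{k+1}+\omega_k$. Sum over $k$. $\square$

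### 4.2 An invariant region

For a large $M$ and then a small $\bar\rho$, let $\mathcal N$ consist of the points with $0<\rho(x)\le\bar\rho$ and

$$f(x)\le M\rho(x)^q,\qquad h(x)\le\rho(x)^{q+1/2}. \tag{14}$$

Raising the last coordinate of $x(t)$ by $c|t|^q$ gives a feasible point. If $M$ is large, this point is interior to $\mathcal N$ for all small $t\ne0$.

**Lemma 4.2.** *For suitable $M$ and $\bar\rho$, every iteration from $x\in\mathcal N$ satisfies $\|d\|\asymp\rho(x)^{q-1}$. The next iterate $x^+$ satisfies (14), and $\|x^+-x\|=O(\rho(x)^{q-1})$.*

*Proof.* Write $\rho=\rho(x)$, let $y$ be the restored point, and put $z=y+d$. The symbols $O$ and $o$ refer to $\rho\to0$ with $M$ fixed. Step 1 gives $\|y-x\|=o(\rho^q)$ and $E(y)=O(\rho^q)$. By (11),

$$y=x(t)+O(\rho^q),\qquad|t|=(1+o(1))\,\rho/\|x'(0)\|.$$

*Comparison points.* For $s\in\{-1,0,1\}$, put $b_s=x(t)+s\frac tq\,x'(t)$, and let $\Gamma_j(t)=C_j(x(t))$. Since the constraints are quadratic,

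$$C_j(y)+C'_j(y)(b_s-y)=\Gamma_j(t)+s\tfrac tq\,\Gamma_j'(t)+O(\rho^{q+1}).$$

If $\Gamma_j$ is not identically zero, let $\lambda t^m$ be its leading term. Then

$$\Gamma_j+s\tfrac tq\,\Gamma'_j=\lambda(1+sm/q)\,t^m+O(|t|^{m+1}).$$

For $m<q$, this is negative for small $t\neq0$, by (10). For $m\ge q$ it is $O(|t|^q)$, and it is $O(|t|^{q+1})$ when $s=-1$.

Violations of the linearized constraints can be removed by a correction proportional to their size. Add to each point a multiple of the corresponding point of $y$, so that its linearized norm equation holds, and then raise $\alpha$. We obtain $\bar b_s\in\pi(y)$ with

$$\|\bar b_s-b_s\|\le c_2\rho^q,\qquad\|\bar b_{-1}-b_{-1}\|=O(\rho^{q+1}).$$

Once $\bar\rho$ is small, $c_2$ is independent of $M$. We take $M\ge c_2+1$. Note that $f(b_s)=0$.

*The value of $f(z)$.* For $b=\bar b_0$, the left side of (13) is at least $-\frac14\|y-\bar b_0\|^2=-O(\rho^{2q})$. Hence

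$$f(z)\le(c_2+o(1))\rho^q. \tag{15}$$

*Upper bound on $d$.* For a small fixed $\tau>0$, the point $y+\tau d$ lies where $E\ge0$. By (12),

$$0\le E(y)-\tau\|d\|^2/\eta_{max}+\kappa c_1\tau^2\|d\|^2 .$$

So $\|d\|^2=O(\rho^q)$ and $E(z)=O(\rho^q)$. By (11), $z=x(t')+O(\rho^q)$ for some small $t'$. Since $x'(0)\ne0$, we have $(t'-t)^2=O(\rho^q)$, and therefore

$$d=(t'-t)\,x'(t)+O(\rho^q).$$

Using $\bar b_1$ and $\bar b_{-1}$ in (13) gives $|t\langle d,x'(t)\rangle|=O(\rho^q)$. Together, these two estimates give $\|d\|=O(\rho^{q-1})$.

*Lower bound on $d$.* We now have $\rho(z)=(1+o(1))\rho$. Since $2q-2\ge q+1$, (12) gives $h(z)=o(\rho^q)$. Thus $f(z)\ge c\rho^q$, by (11). Using $\bar b_{-1}$ in (13),

$$\eta_{min}\big(c\rho^q-O(\rho^{q+1})\big)\le\|d\|\,\|z-\bar b_{-1}\|=\|d\|\,O(\rho).$$

Hence $\|d\|\ge c\rho^{q-1}$.

*The next iterate.* We have $x^+=y+\tau d$ with $\tau_{min}\le\tau\le1$. So $\|x^+-x\|=O(\rho^{q-1})$ and $\rho(x^+)=(1+o(1))\rho$. By (12) and (15),

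$$h(x^+)\le(r+o(1))\rho^{q+1/2},$$

$$f(x^+)=(1-\tau)f(y)+\tau f(z)\le(M-\tau_{min}+o(1))\rho^q .$$

These imply (14) at $x^+$ when $\bar\rho$ is small. $\square$

### 4.3 Proof of Theorem 2.3

Put $\rho_k=\rho(x^k)$ and

$$\Psi_k=f(x^k)+(\theta_k^{-1}-1)h(x^k),\qquad\epsilon_k=(\theta_{k+1}^{-1}-\theta_k^{-1})^+,\qquad\nu=1-2/q.$$

Near $x^*$, conditions (11) and (14) imply $h\le f$ and $f\asymp\rho^q$. Hence $\Psi_k\asymp\rho_k^q$. If $x^k\in\mathcal N$, Lemmas 4.1 and 4.2 give

$$f(x^{k+1})+(\theta_k^{-1}-1)h(x^{k+1})\le\Psi_k-c\Psi_k^{1+\nu}.$$

The left side is at least $h(x^{k+1})$, so

$$\Psi_{k+1}\le(1+\epsilon_k)\,\Psi_k\,(1-c\Psi_k^\nu).$$

By Lemma 4.1, $\prod_k(1+\epsilon_k)$ is bounded independently of the run. Thus $\rho_{k+1}\le c\rho_0$. Let $\mathcal U$ be the intersection of the interior of $\mathcal N$ with a sufficiently small open ball around $x^*$. By induction, a run starting in $\mathcal U$ stays in $\mathcal N$.

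The numbers $\Phi_k=\Psi_k/\prod_{i<k}(1+\epsilon_i)$ satisfy $\Phi_{k+1}\le\Phi_k(1-c\Phi_k^\nu)$. Therefore $\Phi_{k+1}^{-\nu}\ge\Phi_k^{-\nu}+c\nu$. Since $\Phi_k^{-\nu}\asymp\rho_k^{2-q}$,

$$\rho_k^{2-q}\ge c\,(\rho_0^{2-q}+k).$$

In the other direction, $|\rho_{k+1}-\rho_k|=O(\rho_k^{q-1})$ gives $\rho_{k+1}^{2-q}\le\rho_k^{2-q}+O(1)$. This proves the rate for $\rho_k$, and Lemma 4.2 gives the rate for $d^k$.

Finally, $h(y^k)\le\rho_k^{q+1/2}\le\|d^k\|$ when $\bar\rho$ is small. If $\varepsilon_{feas}\ge\varepsilon_{opt}=\varepsilon$, the method therefore stops at the first $k$ with $\|d^k\|<\varepsilon$. The iteration count and the final distance follow. $\square$

## 5 Final remarThe convergence theory of [7] cannot be supplemented by an estimate $\|x^k-x^*\|=O(k^{-a})$ with one $a>0$ for all hard-spheres problems. This remains true in dimension 39, at strict local minimizers, and with constants depending on the problem and the initial point. Since $q$ can be as large as $2^{cp^{1/3}}$, any valid exponent must be at most $2^{-cp^{1/3}}$ for infinitely many $p$. The same restriction applies to the exponent in any bound $O(\varepsilon^a)$ on the distance to the solution at termination.

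The examples are local solutions, and we make no claim about global optima or randomly chosen initial points. The constant in $p=O(\ell^3)$ is very large, and we have not tried to minimize the dimension. Whether arbitrarily flat local solutions occur in dimensions 3 to 6, those used in the experiments of [7], is left open.

## References

[1] Z. Abel, E. D. Demaine, M. L. Demaine, S. Eisenstat, J. Lynch, T. B. Schardl. Who needs crossings? Hardness of plane graph rigidity, *32nd International Symposium on Computational Geometry* (2016).

[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming* 116, pp. 5-16 (2009).

[3] E. G. Birgin and J. M. Martínez. Local convergence of an Inexact-Restoration method and numerical experiments, *Journal of Optimization Theory and Applications* 127, pp. 229-247 (2005).

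[4] L. F. Bueno and J. M. Martínez. On the complexity of an inexact restoration method for constrained optimization, *SIAM Journal on Optimization* 30, pp. 80-101 (2020).

[5] H. Cohn, Y. Jiao, A. Kumar, S. Torquato. Rigidity of spherical codes, *Geometry & Topology* 15, pp. 2235-2273 (2011).

[6] A. Fischer and A. Friedlander. A new line search inexact restoration approach for nonlinear programming, *Computational Optimization and Applications* 46, pp. 333-346 (2010).

[7] M. A. Gomes-Ruggiero, J. M. Martínez, S. A. Santos. Spectral projected gradient method with inexact restoration for minimization with nonconvex constraints, preprint of September 17, 2007.

[8] M. Kapovich and J. J. Millson. Universality theorems for configuration spaces of planar linkages, *Topology* 41, pp. 1051-1107 (2002).

[9] J. M. Martínez and E. A. Pilotta. Inexact restoration algorithms for constrained optimization, *Journal of Optimization Theory and Applications* 104, pp. 135-163 (2000).

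[10] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Mathematics* 1346, pp. 527-543 (1988).

[11] B. Roth and W. Whiteley. Tensegrity frameworks, *Transactions of the American Mathematical Society* 265, pp. 419-446 (1981).

[12] Rigidity and infinitesimal rigidity of spherical codes, preprint, arXiv:2612.21204 (2026).
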